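\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}

\title{\LARGE\bfseries A Short Lyapunov Proof of Finite-Sample Guarantees for Markovian Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Maguluri, Shakkottai, and Shanmugam (2021) proved mean-square bounds for stochastic approximation (SA) with Markovian noise and an operator that contracts in an arbitrary norm. We give a short, self-contained proof of their theorem, for all of their stepsize rules and with the same constants. We write the error as a sum of two vectors that share the expected update in fixed proportions, and we let only one of them receive the noise. The pair has an explicit Lyapunov function that needs no smoothing. The triangle inequality gives the drift, convexity leaves a single error term, and one induction finishes the proof.
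\end{abstract}

\section{Introduction}

Reinforcement learning (RL) algorithms such as $Q$-learning and TD-learning solve a fixed-point equation from one trajectory of a Markov chain. Three features complicate their finite-sample analysis. The contraction norm may be non-smooth, successive samples are dependent, and the noise grows with iterates that need not be bounded.

The main theorem of \citet{chen2021} handles all three for a general stochastic approximation (SA) algorithm. Its proof uses one tool for each: a generalized Moreau envelope, a conditioning argument, and a pathwise Gr\"onwall estimate. In this paper we prove the theorem without the first and the third, and with a shorter form of the second.

\subsection{Main Contributions}

\paragraph{A Lyapunov Function without Smoothing.} We follow a pair of vectors whose sum is the error, and measure it in an explicit norm on $\R^d\times\R^d$. Two elementary inequalities (Lemma \ref{le:norm}) replace the three properties of the envelope and the drift lemma that \citet{chen2021} import from \citet{chen2020}.

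\paragraph{A Single Error Term.} The original proof treats a martingale term, three Markovian terms, and a second-order term. Using convexity at the \emph{new} iterate leaves one inner product in their place. We bound it in mean square from the induction hypothesis (Lemma \ref{le:error}), so past iterates never have to be bounded pathwise in terms of the current one.

\paragraph{The Full Theorem.} We obtain the original constants for every admissible choice of the tuning parameters. We also obtain the version for general non-increasing stepsizes (Theorem \ref{thm:general}). Beyond elementary facts, the proof quotes only the textbook equivalence of two definitions of a smooth convex function.

\subsection{Motivation and Technical Approach}

In $Q$-learning the contraction norm is $\|\cdot\|_\infty$. Its corners do no harm to the noiseless iteration, which contracts by the triangle inequality. They matter only for the noise. At a corner, a centered perturbation of size $\alpha$ can raise the expected squared norm by order $\alpha$, whereas for a smooth norm the increase is of order $\alpha^2$.

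A Lyapunov function therefore has to be smooth only in the directions in which the noise acts. We create such directions by doubling the dimension. We write the error as $z_k+v_k$, measure $z_k$ in the contraction norm and $v_k$ in a smooth norm, and send all of the noise to $v_k$. The algorithm itself is unchanged, and the contraction norm is never differentiated or smoothed.

\subsection{Related Literature}

The generalized Moreau envelope was introduced as a Lyapunov function for SA by \citet{chen2020}, and was applied to Markovian noise by \citet{chen2021}. See \citet{chen2026} for a survey. Up to a constant factor, our Lyapunov function is the expression that the envelope minimizes. We evaluate it along an explicit splitting instead of minimizing it.

Conditioning on the past at a lag of one mixing time comes from \citet{bertsekas1996} and \citet{srikant2019}, and we keep this idea. An alternative is to combine a smooth Lyapunov function with the Poisson equation \citep{haque2024,chandak2025,liu2026}. For non-smooth norms, that route also uses the envelope.

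Subtracting a running average of the noise from the iterate is a classical device \citep{tsitsiklis1994}, with finite-sample versions in \citet{wainwright2019}, \citet{qu2020}, and \citet{bravo2024}. The closest work to ours is \citet{chandak2026}, who uses it to avoid the envelope for arbitrary norms, under martingale difference noise and stepsizes $\alpha/(k+h)$. That proof estimates the averaged noise, inserts the estimate into a second recursion, and proves uniform boundedness by induction. For a contraction factor $\beta$ it gives a bound of order $(1-\beta)^{-3}/k$ even in the Euclidean norm, where Theorem \ref{thm:sa} has the factor $(1-\beta)^{-2}$. Our splitting differs in that the noisy component also takes a share of the expected update. This recovers the missing factor, and a single recursion controls both components.

Controlling Markovian noise by an induction in mean square is due to \citet{mitra2024}, in the Euclidean setting. There, as in \citet{chandak2026}, the induction establishes a uniform bound, and the resulting variance term depends on the initial point. We induct on the final bound itself, which avoids that dependence and the separate boundedness step.

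\section{Markovian Stochastic Approximation}

This section states the theorem of \citet{chen2021} and outlines the new proof.

\subsection{Problem Setting}

Let $\{Y_k\}$ be a Markov chain on a finite set $\cY$ with transition matrix $P$, and let $F:\R^d\times\cY\to\R^d$. Starting from a fixed $x_0\in\R^d$, the SA algorithm is
\begin{align}\label{eq:sa}
x_{k+1}=x_k+\alpha_k\left(F(x_k,Y_k)-x_k+w_k\right).
\end{align}
Write $\cF_k$ for the $\sigma$-algebra generated by $x_k$ and $\{(x_i,Y_i,w_i)\}_{i<k}$. Fix any norm $\|\cdot\|_c$ on $\R^d$. The constants $A_1,B_1,A_2,B_2,C$ below are positive.

\begin{assumption}\label{as:F}
For every $y\in\cY$, the map $F(\cdot,y)$ is $A_1$-Lipschitz in $\|\cdot\|_c$, and $\|F(0,y)\|_c\le B_1$.
\end{assumption}

\begin{assumption}\label{as:MC}
The chain has a unique stationary distribution $\mu$. For some $\sigma\in(0,1)$ and all $k\ge0$, $\max_y\|P^k(y,\cdot)-\mu\|_{\mathrm{TV}}\le C\sigma^k$.
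\end{assumption}

\begin{assumption}\label{as:barF}
The map $\bar F(x)=\E_{Y\sim\mu}[F(x,Y)]$ is $\beta$-Lipschitz in $\|\cdot\|_c$ for some $\beta\in(0,1)$. Its fixed point is denoted by $x^*$.
\end{assumption}

\begin{assumption}\label{as:w}
For all $k\ge0$, $\E[w_k\mid\cF_k]=0$ and $\|w_k\|_c\le A_2\|x_k\|_c+B_2$.
\end{assumption}

The mixing time is $t_\delta=\min\{k\ge1:\max_y\|P^k(y,\cdot)-\mu\|_{\mathrm{TV}}\le\delta\}$. We abbreviate $t_{\alpha_k}$ to $t_k$, and set
\begin{align*}
K=\min\{k:k\ge t_k\},\qquad m_k=\max(k-t_k,0),\qquad S_k=\sum_{i=m_k}^{k-1}\alpha_i.
\end{align*}

\begin{remark}
We make explicit two conventions on which the original proof also relies. First, the Markov property refers to the whole history: given $\cF_k$ and $Y_k$, the law of $Y_{k+j}$ is $P^j(Y_k,\cdot)$. Second, $t_\delta\ge1$. This is automatic when $|\cY|\ge2$ and $\delta<1/2$, and without it the bounds below would ignore $w_k$ when $|\cY|=1$. The truncation in $m_k$ only serves to define $S_k$ should $t_k$ exceed $k$ for some $k>K$.
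\end{remark}

\subsection{Finite-Sample Convergence Guarantees}

The constants are those of \citet{chen2021}. Let $A=A_1+A_2+1$, $B=B_1+B_2$, and
\begin{align*}
c_1=(\|x_0-x^*\|_c+\|x_0\|_c+B/A)^2,\qquad c_2=(A\|x^*\|_c+B)^2.
\end{align*}
Choose any norm $\|\cdot\|_s$ for which $g=\frac12\|\cdot\|_s^2$ is differentiable and $L$-smooth, meaning that
\begin{align}\label{eq:smooth}
g(x')\le g(x)+\langle\nabla g(x),x'-x\rangle+\frac L2\|x'-x\|_s^2\quad\text{for all }x,x'.
\end{align}
Choose $\ell,u>0$ with $\ell\|\cdot\|_s\le\|\cdot\|_c\le u\|\cdot\|_s$, and put
\begin{align*}
\varphi_1=\frac{1+\theta u^2}{1+\theta\ell^2},\qquad
\varphi_2=1-\beta\sqrt{\varphi_1},\qquad
\varphi_3=\frac{114L(1+\theta u^2)}{\theta\ell^2},
\end{align*}
where $\theta>0$ is any number for which $\varphi_2>0$. Every small enough $\theta$ qualifies.

\begin{condition}\label{con:step}
The stepsizes are $\alpha_k=\alpha/(k+h)^\xi$ with $\alpha,h>0$ and $\xi\in[0,1]$. For all $k\ge K$ they satisfy $S_k\le\varphi_2/(\varphi_3A^2)$ and $S_k\le2\alpha_kt_k$. If $\xi\in(0,1)$, then also $h\ge[2\xi/(\varphi_2\alpha)]^{1/(1-\xi)}$.
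\end{condition}

Condition \ref{con:step} holds for all $\alpha$ below a threshold when $\xi=0$, and for all $h$ above a threshold when $\xi>0$ (Appendix \ref{ap:steps}). Its inequalities are the ones that the thresholds $\bar\alpha$ and $\bar h$ are constructed to ensure in \citet[Appendix A.2]{chen2021}.

\begin{theorem}[\citealp{chen2021}]\label{thm:sa}
Under Assumptions \ref{as:F}--\ref{as:w} and Condition \ref{con:step}, the iterates of \eqref{eq:sa} satisfy the following.
\begin{enumerate}[(1)]
\item For $k<K$, almost surely $\|x_k-x^*\|_c^2\le c_1$.
\item Let $k\ge K$.
\begin{enumerate}[(a)]
\item If $\xi=0$, then
\begin{align*}
\E[\|x_k-x^*\|_c^2]\le\varphi_1c_1(1-\varphi_2\alpha)^{k-t_\alpha}+\frac{\varphi_3c_2}{\varphi_2}\alpha t_\alpha.
\end{align*}
\item If $\xi=1$, then with $a=\varphi_2\alpha$,
\begin{align*}
\E[\|x_k-x^*\|_c^2]\le\varphi_1c_1\left(\frac{K+h}{k+h}\right)^{a}+8\alpha^2\varphi_3c_2t_k\times
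\begin{dcases}
\frac{1}{(1-a)(k+h)^a},&a<1,\\
\frac{\log(k+h)}{k+h},&a=1,\\
\frac{e}{(a-1)(k+h)},&a>1.
\end{dcases}
\end{align*}
\item If $\xi\in(0,1)$, then
\begin{align*}
\E[\|x_k-x^*\|_c^2]\le\varphi_1c_1e^{-\frac{\varphi_2\alpha}{1-\xi}\left((k+h)^{1-\xi}-(K+h)^{1-\xi}\right)}+\frac{4\varphi_3c_2\alpha}{\varphi_2}\frac{t_k}{(k+h)^\xi}.
\end{align*}
\end{enumerate}
\end{enumerate}
\end{theorem}

\subsection{Outline of the Proof}

The complete proof is in Appendix \ref{ap:proof}. We construct pairs $X_k=(z_k,v_k)$ with $z_k+v_k=x_k-x^*$, and use the Lyapunov function
\begin{align}\label{eq:N}
N(z,v)^2=(1+\theta u^2)\left(\|z\|_c^2+\frac{1}{\theta}\|v\|_s^2\right).
\end{align}
Here $N$ is a norm, and $N(X_k)\ge\|x_k-x^*\|_c$. The noiseless part of a step shrinks $N$ by the factor $1-\varphi_2\alpha_k$. The noise $\eta_k$ is then added to the second component, so convexity gives
\begin{align*}
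N(X_{k+1})^2\le\underbrace{(1-\varphi_2\alpha_k)^2N(X_k)^2}_{\text{drift}}+\frac{2(1+\theta u^2)}{\theta}\,\alpha_k\underbrace{\langle\nabla g(v_{k+1}),\eta_k\rangle}_{\text{error term}}.
\end{align*}
The error term has mean of order $S_k$, because $v_{k+1}$ is almost determined at time $m_k$, while $\eta_k$ is almost centered given the history at that time. The second moments needed to quantify this are supplied by the induction hypothesis.

\section{Finite-Sample Guarantees of Reinforcement Learning Algorithms}

\citet{chen2021} obtain their bounds for $Q$-learning, V-trace, and $n$-step TD by verifying the assumptions and substituting into Theorem \ref{thm:sa}. Since the constants are unchanged, these derivations apply as they stand. Their TD$(\lambda)$ bound needs an additional truncation argument, which we do not revisit.

The case of $n$-step TD shows why the expected update must be shared. There $\|\cdot\|_c=\|\cdot\|_s=\|\cdot\|_2$, and $\theta=1$ gives $(\varphi_1,\varphi_2,\varphi_3)=(1,1-\beta,228)$. Plain noise averaging would send the whole expected update to $z_k$. Since $N(x,0)^2=(1+\theta u^2)\|x\|_c^2$, our drift estimate would then require $\beta^2(1+\theta u^2)<1$, which forces $\varphi_3>114/(1-\beta^2)$.

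\section{Conclusion}

The finite-sample bounds for contractive Markovian SA do not require a smooth approximation of the contraction norm. It is enough to split the error into two parts and to measure the part that receives the noise in a smooth norm. The resulting Lyapunov function is explicit, its recursion has one error term, and a direct induction yields the theorem of \citet{chen2021} with its original constants.

\begin{thebibliography}{99}

\bibitem[Beck(2017)]{beck2017}
Beck, A. (2017). \emph{First-Order Methods in Optimization}. SIAM.

\bibitem[Bertsekas and Tsitsiklis(1996)]{bertsekas1996}
Bertsekas, D.~P. and Tsitsiklis, J.~N. (1996). \emph{Neuro-Dynamic Programming}. Athena Scientific.

\bibitem[Bravo and Cominetti(2024)]{bravo2024}
Bravo, M. and Cominetti, R. (2024). Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds. \emph{SIAM Journal on Control and Optimization}, 62(1):191--219.

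\bibitem[Chandak(2026)]{chandak2026}
Chandak, S. (2026). Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach. \emph{Preprint arXiv:2607.17595}.

\bibitem[Chandak et~al.(2025)]{chandak2025}
Chandak, S., Haque, S.~U., and Bambos, N. (2025). Finite-time bounds for two-time-scale stochastic approximation with arbitrary norm contractions and Markovian noise. \emph{Preprint arXiv:2503.18391}.

\bibitem[Chen and Maguluri(2026)]{chen2026}
Chen, Z. and Maguluri, S.~T. (2026). Non-asymptotic convergence of stochastic iterative algorithms: A Lyapunov framework. \emph{Preprint arXiv:2605.31309}.

\bibitem[Chen et~al.(2020)]{chen2020}
Chen, Z., Maguluri, S.~T., Shakkottai, S., and Shanmugam, K. (2020). Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes. \emph{Advances in Neural Information Processing Systems}, 33.

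\bibitem[Chen et~al.(2021)]{chen2021}
Chen, Z., Maguluri, S.~T., Shakkottai, S., and Shanmugam, K. (2021). A Lyapunov theory for finite-sample guarantees of asynchronous Q-learning and TD-learning variants. \emph{Preprint arXiv:2102.01567}. Journal version: A Lyapunov theory for finite-sample guarantees of Markovian stochastic approximation, \emph{Operations Research}, 72(4):1352--1367, 2024.

\bibitem[Haque and Maguluri(2024)]{haque2024}
Haque, S.~U. and Maguluri, S.~T. (2024). Stochastic approximation with unbounded Markovian noise: A general-purpose theorem. \emph{Preprint arXiv:2410.21704}.

\bibitem[Liu et~al.(2026)]{liu2026}
Liu, X., Xie, Z., and Zhang, S. (2026). Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson-Moreau drift. \emph{Preprint arXiv:2605.07104}.

\bibitem[Mitra(2024)]{mitra2024}
Mitra, A. (2024). A simple finite-time analysis of TD learning with linear function approximation. \emph{Preprint arXiv:2403.02476}.

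\bibitem[Qu and Wierman(2020)]{qu2020}
Qu, G. and Wierman, A. (2020). Finite-time analysis of asynchronous stochastic approximation and $Q$-learning. In \emph{Conference on Learning Theory}, pages 3185--3205.

\bibitem[Srikant and Ying(2019)]{srikant2019}
Srikant, R. and Ying, L. (2019). Finite-time error bounds for linear stochastic approximation and TD learning. In \emph{Conference on Learning Theory}, pages 2803--2830.

\bibitem[Tsitsiklis(1994)]{tsitsiklis1994}
Tsitsiklis, J.~N. (1994). Asynchronous stochastic approximation and $Q$-learning. \emph{Machine Learning}, 16(3):185--202.

\bibitem[Wainwright(2019)]{wainwright2019}
Wainwright, M.~J. (2019). Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for $Q$-learning. \emph{Preprint arXiv:1905.06265}.

\end{thebibliography}

\begin{center}
{\LARGE\bfseries Appendices}
\end{center}

\appendix

\section{Proof of Theorem \ref{thm:sa}}\label{ap:proof}

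We first prove the bound for general stepsizes \citep[Appendix A]{chen2021}, written here in recursive form. It is unrolled and evaluated in Appendix \ref{ap:steps}.

\begin{theorem}\label{thm:general}
Let Assumptions \ref{as:F}--\ref{as:w} hold. Let $\{\alpha_k\}$ be positive and non-increasing, with $K<\infty$ and $S_k\le\varphi_2/(\varphi_3A^2)$ for all $k\ge K$. Define
\begin{align*}
b_k=\varphi_1c_1\quad(k\le K),\qquad b_{k+1}=(1-\varphi_2\alpha_k)b_k+\varphi_3c_2\alpha_kS_k\quad(k\ge K).
\end{align*}
Then $\|x_k-x^*\|_c^2\le c_1$ almost surely for $k\le K$, and $\E[\|x_k-x^*\|_c^2]\le b_k$ for all $k$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:general}}

We record three direct consequences of the hypotheses. Since $\nabla g(0)=0$, taking $x=0$ in \eqref{eq:smooth} gives $L\ge1$, and so $\varphi_3\ge114$. As $m_k<k$ for $k\ge K$, it follows that
\begin{align}\label{eq:small}
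\alpha_k\le S_k\le\frac{1}{3A}\le\frac13\qquad(k\ge K).
\end{align}
Assumptions \ref{as:F} and \ref{as:w} give
\begin{align}\label{eq:growth}
\|F(x,y)\|_c\le A_1\|x\|_c+B_1,\qquad\|F(x_k,Y_k)+w_k\|_c\le(A-1)\|x_k\|_c+B.
\end{align}
Finally, for a differentiable convex function, \eqref{eq:smooth} is equivalent to $\nabla g$ being $L$-Lipschitz from $\|\cdot\|_s$ to its dual norm \citep[Theorem 5.8]{beck2017}. Hence
\begin{align}\label{eq:lip}
\langle\nabla g(v)-\nabla g(v'),x\rangle\le\frac{L}{\ell^2}\|v-v'\|_c\|x\|_c\quad\text{for all }v,v',x.
\end{align}

\subsubsection{Step One: Splitting the Error}

Let $N$ be the norm on $\R^d\times\R^d$ defined by \eqref{eq:N}. Put $\lambda=1/(1+\theta\ell^2)$ and $Jx=(\lambda x,(1-\lambda)x)$.

\begin{lemma}\label{le:norm}
For all $z,v,x\in\R^d$, we have $\|z\|_c+\|v\|_c\le N(z,v)$ and $N(Jx)\le\sqrt{\varphi_1}\,\|x\|_c$.
\end{lemma}

\begin{proof}
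By Cauchy--Schwarz, $\|z\|_c+\|v\|_c\le\|z\|_c+(\sqrt\theta u)(\|v\|_s/\sqrt\theta)\le N(z,v)$. Next, $\|x\|_s\le\|x\|_c/\ell$ and $1-\lambda=\theta\ell^2\lambda$ give
\[
N(Jx)^2\le(1+\theta u^2)\left(\lambda^2+\frac{(1-\lambda)^2}{\theta\ell^2}\right)\|x\|_c^2=(1+\theta u^2)\lambda\|x\|_c^2=\varphi_1\|x\|_c^2.\qedhere
\]
\end{proof}

With $f_k=\bar F(x_k)-x^*$ and $\eta_k=F(x_k,Y_k)-\bar F(x_k)+w_k$, the algorithm reads
\begin{align*}
x_{k+1}-x^*=(1-\alpha_k)(x_k-x^*)+\alpha_kf_k+\alpha_k\eta_k.
\end{align*}
Define $X_k=(z_k,v_k)$ by $X_k=J(x_k-x^*)$ for $k\le K$, and
\begin{align}\label{eq:split}
X_{k+1}=(1-\alpha_k)X_k+\alpha_kJf_k+\alpha_k(0,\eta_k)\qquad(k\ge K).
\end{align}
Then $X_k$ is $\cF_k$-measurable. Adding the two components shows that $z_k+v_k=x_k-x^*$ for all $k$. Thus $\|x_k-x^*\|_c\le N(X_k)$ by Lemma \ref{le:norm}, and $\|f_k\|_c\le\beta N(X_k)$ by Assumption \ref{as:barF}.

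For $k\ge K$, the triangle inequality and Lemma \ref{le:norm} give
\begin{align*}
N(z_{k+1},v_{k+1}-\alpha_k\eta_k)\le(1-\alpha_k)N(X_k)+\alpha_k\sqrt{\varphi_1}\,\beta N(X_k)=(1-\varphi_2\alpha_k)N(X_k).
\end{align*}
By convexity, $g(v_{k+1})-g(v_{k+1}-\alpha_k\eta_k)\le\alpha_k\langle\nabla g(v_{k+1}),\eta_k\rangle$. Therefore
\begin{align}\label{eq:onestep}
N(X_{k+1})^2\le(1-\varphi_2\alpha_k)^2N(X_k)^2+\frac{2(1+\theta u^2)}{\theta}\,\alpha_k\langle\nabla g(v_{k+1}),\eta_k\rangle.
\end{align}

\subsubsection{Step Two: Bounding the Error Term}

For a random vector $Z$, write $\|Z\|_{L^2}=(\E[\|Z\|_c^2])^{1/2}$. Let $r_i=AN(X_i)+\sqrt{c_2}$.

\begin{lemma}\label{le:error}
Let $k\ge K$ and $R\geq 0$, and suppose that $\E[r_i^2]\le R^2$ for $m_k\le i\le k$. Then
\begin{align*}
\E[\langle\nabla g(v_{k+1}),\eta_k\rangle]\le\frac{9L}{\ell^2}S_kR^2.
\end{align*}
\end{lemma}

\begin{proof}
Write $m=m_k$ and $S=S_k$. Each of $A\|x_i\|_c+B$, $A\|v_i\|_c$, and $\|f_i\|_c$ is at most $r_i$. By \eqref{eq:growth}, we also have $\|x_{i+1}-x_i\|_c\le\alpha_ir_i$ and
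\begin{align*}
\|\eta_i\|_c\le(A-1)\|x_i\|_c+B+\|x^*\|_c+\|f_i\|_c\le A\|x_i-x^*\|_c+\sqrt{c_2}\le r_i.
\end{align*}
The increment $v_{i+1}-v_i$ equals $(1-\lambda)(x_{i+1}-x_i)$ for $i<K$, and $\alpha_i((1-\lambda)f_i-v_i+\eta_i)$ for $i\ge K$. In both cases its $c$-norm is at most $3\alpha_ir_i$. Summing increments gives
\begin{align}\label{eq:move}
\|x_k-x_m\|_{L^2}\le SR,\qquad\|v_{k+1}-v_m\|_{L^2}\le3(S+\alpha_k)R\le6SR.
\end{align}

Let $\nu$ be the law of $Y_k$ given $\cF_m$, which is a mixture of rows of $P^{k-m}$. If $m=k-t_k$, then $\|\nu-\mu\|_{\mathrm{TV}}\le\alpha_k\le S$. Otherwise $m=0$ and $k\ge t_K$, so again $\|\nu-\mu\|_{\mathrm{TV}}\le\alpha_K\le\alpha_0\le S$. Put $H(x,y)=F(x,y)-\bar F(x)$, which is $A$-Lipschitz in $x$. Since $\E[w_k\mid\cF_m]=0$,
\begin{align*}
\bar\eta:=\E[\eta_k\mid\cF_m]=\E[H(x_k,Y_k)-H(x_m,Y_k)\mid\cF_m]+\sum_{y\in\cY}(\nu(y)-\mu(y))F(x_m,y).
\end{align*}
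By Jensen's inequality, \eqref{eq:move}, and $\|F(x_m,y)\|_c\le r_m$, we get $\|\bar\eta\|_{L^2}\le ASR+2SR\le3ASR$.

Finally, $v_m$ is $\cF_m$-measurable and $\nabla g(0)=0$. So \eqref{eq:lip} and Cauchy--Schwarz give
\begin{align*}
\E[\langle\nabla g(v_{k+1}),\eta_k\rangle]
&=\E[\langle\nabla g(v_{k+1})-\nabla g(v_m),\eta_k\rangle]+\E[\langle\nabla g(v_m),\bar\eta\rangle]\\
&\le\frac{L}{\ell^2}\left(6SR\cdot R+\frac RA\cdot3ASR\right)=\frac{9L}{\ell^2}SR^2.\qedhere
\end{align*}
\end{proof}

\subsubsection{Step Three: The Induction}

We show that $\E[N(X_k)^2]\le b_k$ for all $k$. This implies the mean-square claim, because $\|x_k-x^*\|_c\le N(X_k)$.

\emph{The case $k\le K$.} The sequence $\{t_k\}$ is non-decreasing and $K\ge1$, so $t_K\ge t_{K-1}\ge K$ by the minimality of $K$. Hence $S_K=\sum_{i<K}\alpha_i$. Put $\rho=\|x_0\|_c+B/A$. If $k\le K$ and $\|x_i-x_0\|_c\le\rho$ for all $i<k$, then \eqref{eq:growth} and \eqref{eq:small} give
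\begin{align*}
\|x_k-x_0\|_c\le\sum_{i<k}\alpha_i(A\|x_i\|_c+B)\le2A\rho S_K\le\rho.
\end{align*}
Thus $\|x_k-x^*\|_c^2\le(\|x_0-x^*\|_c+\rho)^2=c_1$ for all $k\le K$, which is the almost-sure claim. Lemma \ref{le:norm} then gives $N(X_k)^2\le\varphi_1c_1=b_k$.

\emph{The step from $k\ge K$ to $k+1$.} Suppose that $\E[N(X_i)^2]\le b_i$ for all $i\le k$. Since $b_{j+1}\ge(1-\alpha_j)b_j$ for every $j$, we have $b_k\ge(1-S_k)b_i\ge\frac23b_i$ for $m_k\le i\le k$. For these $i$,
\begin{align*}
\E[r_i^2]\le2A^2b_i+2c_2\le3A^2b_k+2c_2=:R^2.
\end{align*}
Insert Lemma \ref{le:error} into \eqref{eq:onestep}, and note that $18L(1+\theta u^2)/(\theta\ell^2)\le\varphi_3/6$. This yields
\begin{align*}
\E[N(X_{k+1})^2]
&\le(1-\varphi_2\alpha_k)^2b_k+\frac{\varphi_3}{6}\alpha_kS_k(3A^2b_k+2c_2)\\
&\le\left((1-\varphi_2\alpha_k)^2+\frac{\varphi_2\alpha_k}{2}\right)b_k+\frac13\varphi_3c_2\alpha_kS_k\tag{$\varphi_3A^2S_k\le\varphi_2$}\\
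&\le b_{k+1}.\tag{$\varphi_2\alpha_k\le1/2$}
\end{align*}
This proves Theorem \ref{thm:general}.\qed

\subsection{Finite-Sample Bounds for the Three Stepsize Rules}\label{ap:steps}

\paragraph{The Thresholds.} Assumption \ref{as:MC} gives $t_\delta=\mathcal{O}(\log(1/\delta))$ as $\delta\to0$, so $K<\infty$ for each rule. If $\xi=0$, then $K=t_\alpha$ and $S_k=\alpha t_\alpha$ for $k\ge K$. This tends to $0$ with $\alpha$, so Condition \ref{con:step} holds for small $\alpha$.

If $\xi>0$, then $t_k/(k+h)$ and $\alpha_kt_k$ are functions of $k+h$ that tend to $0$. For large $h$ we therefore have $t_k\le(k+h)/2$ for all $k$. Then $\alpha_{m_k}\le2\alpha_k$, and $S_k\le2\alpha_kt_k$ is small uniformly in $k$. So Condition \ref{con:step} holds for large $h$.

\paragraph{The Bounds.} Part (1) of Theorem \ref{thm:sa} is contained in Theorem \ref{thm:general}. For part (2), let $k\ge K$ and $\Pi_{i,k}=\prod_{j=i}^{k-1}(1-\varphi_2\alpha_j)$. Unrolling the recursion gives
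\begin{align}\label{eq:unrolled}
b_k=\varphi_1c_1\Pi_{K,k}+\varphi_3c_2\sum_{i=K}^{k-1}\alpha_iS_i\Pi_{i+1,k}.
\end{align}
The first term is the one stated in (a). In (b) and (c) it is bounded as stated, because
\begin{align}\label{eq:product}
\Pi_{i,k}\le\exp\left(-\varphi_2\alpha\int_i^k\frac{dx}{(x+h)^\xi}\right).
\end{align}
Let $W_k=\sum_{i=K}^{k-1}\alpha_i^2\Pi_{i+1,k}$. Since $S_i\le2\alpha_it_i\le2\alpha_it_k$, the second term of \eqref{eq:unrolled} is at most $2\varphi_3c_2t_kW_k$. When $\xi=0$ it equals $\varphi_3c_2t_\alpha W_k$. It remains to bound $W_k$.

Suppose that $1/\alpha_{k+1}-1/\alpha_k\le\delta$ for all $k$, where $0\le\delta<\varphi_2$. Then $\alpha_k-\alpha_{k+1}\le\delta\alpha_k^2$. It follows that $W_k\le\alpha_k/(\varphi_2-\delta)$, since $W_K=0$ and, inductively,
\begin{align*}
W_{k+1}=(1-\varphi_2\alpha_k)W_k+\alpha_k^2\le\frac{\alpha_k-\delta\alpha_k^2}{\varphi_2-\delta}\le\frac{\alpha_{k+1}}{\varphi_2-\delta}.
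\end{align*}
Taking $\delta=0$ proves (a). Taking $\delta=1/\alpha$ proves (b) for $a>1$, even with $2$ in place of $8e$. Taking $\delta=\varphi_2/2$ proves (c); this choice is allowed because $1/\alpha_{k+1}-1/\alpha_k\le\xi h^{\xi-1}/\alpha\le\varphi_2/2$.

In the remaining case, $\xi=1$ and $a\le1$. Using \eqref{eq:product} and $i+h\ge K\ge1$, we obtain
\begin{align*}
W_k\le\sum_{i=K}^{k-1}\frac{4\alpha^2}{(i+1+h)^2}\left(\frac{i+1+h}{k+h}\right)^a\le\frac{4\alpha^2}{(k+h)^a}\int_1^{k+h}x^{a-2}\,dx.
\end{align*}
The integral is at most $1/(1-a)$ when $a<1$, and equals $\log(k+h)$ when $a=1$. This gives the other two cases of (b) and completes the proof of Theorem \ref{thm:sa}.\qed

\end{document}
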